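\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Optimal lower tail estimates under a one-sided Malliavin calculus condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X\in\DD^{1,2}$ be centered, with a density, and suppose that $G=\langle DX,-DL^{-1}X\rangle\geq g_*(X)$, where $g_*$ is the Stein kernel of a centered Pearson law with finite variance and support unbounded above. Under an additional growth restriction, Eden and Viens bounded the tail of $X$ below by a multiple of the Pearson tail. We determine what remains true without that restriction. In the normal case $G\geq1$, the normal tail is a lower bound at all large levels outside intervals $[z_n,(\sqrt2+o(1))z_n]$, of which at most $\log^*R+O(1)$ start below $R$. Moreover $\PP[X>z]/(z^2e^{-z^2})\to\infty$. Examples show that this length, this count and this rate are each optimal. An exponential moment of $\|DX\|$ removes the intervals, and no subexponential moment does. We prove the corresponding sharp statements for Gamma and power tails.
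\end{abstract}

\section{Introduction}

Eden and Viens \cite{EV} compare the tail of a random variable on Wiener space with the tail of a Pearson distribution. Their upper bound follows from a one-sided hypothesis. Their explicit lower bound needs the reverse hypothesis together with a growth restriction. This article determines what is lost when that restriction is dropped: how far the tail can fall below the Pearson tail, over how long a range of levels, and how often. We first recall the earlier work, and then describe our results and methods.

\subsection{Lower bounds in the analysis of Nourdin and Peccati}

To a centered random variable $X\in\DD^{1,2}$, Nourdin and Peccati \cite{NP} associate
\[
G:=\langle DX,-DL^{-1}X\rangle,\qquad g(x):=\E[G\,|\,X=x].
\]
Nourdin and Viens \cite{NV} showed that if $X$ has a density $\rho$, then $g$ is Stein's kernel \cite{Stein}, meaning that $g(x)\rho(x)=\E[X\one_{X>x}]$. They deduced from $g\geq1$ a Gaussian lower bound for this truncated mean. To pass to $\PP[X>z]$ they needed further assumptions, and in \cite[Section 4.2]{NV} they single out lower bounds with little control from above as a subject for further study.

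Viens \cite{Viens} proved that $G\geq1$ and a moment of order $c>2$ imply $\limsup_{z\to\infty}\PP[X>z]/\bar\Phi(z)\geq(c-2)/c$, where $\bar\Phi$ is the standard normal tail. He obtained a bound at all large levels when $g(z)\leq c'z^2$ with $c'<1$. Eden and Viens \cite[Section 4.1]{EV} replaced the constant $1$ by the kernel $g_*(x)=\alpha x^2+\beta x+\gamma$ of a Pearson law with tail $\Phi_*$. They showed that if $G\geq g_*(X)$, and $g(z)\leq z^2/c$ for some $c>2$ and all large $z$, then
\begin{equation}\label{EVbound}
\liminf_{z\to\infty}\frac{\PP[X>z]}{\Phi_*(z)}\geq\frac{(1-\alpha)(c-2)}{(1-\alpha)(c-2)+2}.
\end{equation}
Saumard \cite{Saumard} extended the bounds of \cite{NV,Viens} to Stein kernels outside Wiener space. Nguyen \cite{Nguyen} obtained Gaussian lower bounds for $\rho$ by adding a condition on $DG$. To our knowledge, the optimal tail bound under $G\geq g_*(X)$ alone has not been determined, even when $g_*=1$.

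\subsection{Summary of our results}

The following assumption is in force throughout.

\begin{description}
\item[Assumption P] $Z$ is centered, with a density $\rho_*$ that is positive exactly on $(a,\infty)$, where $-\infty\leq a<0$. Its Stein kernel is $g_*(x)=(\alpha x^2+\beta x+\gamma)\one_{x>a}$. The exponent $p\in[2,\infty)$ satisfies $\alpha(p-1)<1$, which means that $\E|Z|^p<\infty$.
\end{description}

There are three scales: normal ($\alpha=\beta=0$), Gamma ($\alpha=0<\beta$), and power ($\alpha>0$). Let $\mathcal C_p$ be the class of centered $X\in\DD^{1,p}$ which have a density and satisfy $G\geq g_*(X)$ a.s. The setting of \cite{EV} is $p=2$. Put $q=p/(p-1)$ and
\[
\Phi_*(z)=\PP[Z>z],\qquad A_*(z)=\E[Z\one_{Z>z}],\qquad\Lambda(z)=-\ln A_*(z).
\]
For large $z$, define $\Psi(z)$ and $w(z)$ by
\[
\Psi(z)=\bigl(A_*(z)\sqrt{\Lambda(z)}\bigr)^q=\Phi_*(w(z)).
\]
The table gives their behavior and defines a counting function $\nu$. In it, $\log^*R$ is the number of times $\ln$ must be applied to $R$ to reach a value at most $1$.
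\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|ccc}
& normal & Gamma & power\\\hline
order of $\Psi(z)$ & $z^qe^{-qz^2/(2\gamma)}$ & $z^{q(1/2+\gamma/\beta^2)}e^{-qz/\beta}$ & $z^{-q/\alpha}(\ln z)^{q/2}$\\
$w(z)$ & $\sim\sqrt q\,z$ & $\sim qz$ & $z^{q/(1+\alpha)+o(1)}$\\
$\nu(R)$ & $\log^*R$ & $\log^*R$ & $\frac{\ln\ln R}{\ln(1+1/\alpha)}$
\end{tabular}
\end{center}

\begin{itemize}
\item (Theorem \ref{thm:main}) Every $X\in\mathcal C_p$ satisfies $\PP[X>z]/\Psi(z)\to\infty$. The full inequality $\PP[X>z]\geq\Phi_*(z)$ holds for all large $z$ outside intervals $[z_n,w(z_n)]$, of which at most $\nu(R)+O(1)$ start below $R$.

\item (Theorem \ref{thm:restore}) For $X\in\mathcal C_2$, the full inequality holds for all large $z$ under any one of three growth conditions: on $g$, on the law of $G$, or on the law of $\|DX\|$. In particular, \eqref{EVbound} holds for every $c>0$ with right-hand side $1$.

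\item (Theorem \ref{thm:sharp}) The rate, the count and the three growth conditions are optimal, as shown by separate examples. When $\alpha=0$, the ratio in \eqref{EVbound} can have lower limit $0$ even for $X\in\mathcal C_2\cap\DD^\infty$.

\item (Theorem \ref{thm:exact}) Fix $\delta>0$. Among centered $X$ with $G\geq1$ and $\E\|DX\|^2\leq1+\delta$, the infimum of $\PP[X>z]$ is asymptotic to $z^2e^{-z^2}/(\pi\delta)$.
\end{itemize}

The proofs follow the ratio $K(z)=\E[X\one_{X>z}]/A_*(z)$, which is nondecreasing by the differential inequality used in \cite{NV}. If the tail of $X$ is too small at $z$, much of the truncated mean must come from beyond $zK(z)/2$. Gaussian isoperimetry limits how little probability can carry that mean, which gives $\Psi$. Meanwhile $A_*$ keeps decaying, so $K$ grows enormously before the next failure, which gives $\nu$.

Section 2 studies $K$. Section 3 recalls the Malliavin calculus we need and proves the lower bounds. Section 4 contains the examples and the results in specific scales. Two technical lemmas are proved in the Appendix.

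\section{The Stein kernel}

\subsection{Background and classical results}

For a centered random variable $X$ with density $\rho$, write
\[
S(x)=\PP[X>x],\qquad A(x)=\E[X\one_{X>x}],\qquad U(x)=\E[(X-x)_+].
\]
For $Z$ these functions are $\Phi_*$, $A_*$ and $U_*$. We have $A\geq0$, $A'=-x\rho$ a.e., and $U'=-S$. Replacing $X$ by $-X$ replaces $A(x)$ by $A(-x)$. For $z>0$, Fubini's theorem gives the tail formula of \cite[Theorem 4.3]{Viens},
\begin{equation}\label{U}
U(z)=A(z)-zS(z)=z\int_z^\infty\frac{A(y)}{y^2}\,dy.
\end{equation}
In particular
\begin{equation}\label{markov}
S(z)\leq A(z)/z,\qquad\PP[X<-z]\leq A(-z)/z.
\end{equation}
From now on, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $Z$ and $p$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:pearson}
Let $\kappa=1/\alpha$ if $\alpha>0$ and $\kappa=p$ if $\alpha=0$, so that $\kappa>p-1\geq1$. Let $\lambda\geq1$.
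\begin{enumerate}
\item $\Phi_*(x)\sim A_*(x)/((1+\alpha)x)$ as $x\to\infty$.
\item For $x\geq1$, $A_*(\lambda x)\leq C\lambda^{-\kappa}A_*(x)$ and $A_*(-x)\leq CA_*(x)$.
\item For $1\leq x\leq y$, $A_*(\lambda y)/A_*(\lambda x)\leq CA_*(y)/A_*(x)$.
\item $\Psi$ and $w$ behave as in the table, and $\Psi=o(\Phi_*)$. For large $x$, we have $A_*(x)^2\leq\Psi(x)$, $x<w(x)<x^2$ and $\Lambda(\lambda x)\leq C\lambda^2\Lambda(x)$.
\end{enumerate}
\end{lemma}

\subsection{Properties of the ratio of truncated means}

Define the ratio $K$ on $(a,\infty)$, and the \emph{exceptional set} $\mathcal E$ of $X$, by
\[
K=A/A_*,\qquad\mathcal E=\{z>0:S(z)<\Phi_*(z)\}.
\]

\begin{lemma}\label{lem:K}
Suppose that $A\geq g_*\rho$ a.e.
\begin{enumerate}
\item $K$ is nondecreasing on $[0,\infty)$, and $K(0)\geq1$.
\item If $\mathcal E$ is unbounded, then $K(z)\to\infty$ as $z\to\infty$.
\item If $0<z\leq y$ and $S(z)\leq\Phi_*(z)$, then $U(y)\geq(K(z)-y/z)A_*(z)$.
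\end{enumerate}
\end{lemma}

\begin{proof}
Almost everywhere on $(a,\infty)$ we have $K'=x\rho_*(A-g_*\rho)/A_*^2$. So $K$ is nonincreasing to the left of $0$ and nondecreasing to the right, and $A\geq K(0)A_*$ on $\mathbf R$. By \eqref{U}, $U\geq K(0)U_*$ on $[0,\infty)$, with equality at $0$. Differentiating at $0$ gives $\PP[X>0]\leq K(0)\PP[Z>0]$. The same argument for $-X$ and $-Z$ gives $\PP[X<0]\leq K(0)\PP[Z<0]$. Adding the two proves Point 1.

Suppose that $K$ has a finite limit $K_\infty$. Then $U\leq K_\infty U_*$ on $(0,\infty)$, so
\[
zS(z)=A(z)-U(z)\geq K_\infty z\Phi_*(z)-(K_\infty-K(z))A_*(z).
\]
If $K_\infty=1$, the last term vanishes. If $K_\infty>1$, it is $o(z\Phi_*(z))$ by Lemma \ref{lem:pearson}. In both cases $\mathcal E$ is bounded, which proves Point 2.

For Point 3, use $U(y)\geq\E[(X-y)\one_{X>z}]=A(z)-yS(z)$ and $S(z)\leq A_*(z)/z$.
\end{proof}

\section{Main results}

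\subsection{Elements of Malliavin calculus}\label{sec:mall}

Let $W$ be an isonormal Gaussian process over a nonzero separable Hilbert space. We use the derivative $D$, the Ornstein--Uhlenbeck generator $L$, the spaces $\DD^{k,p}$ and their intersection $\DD^\infty$ as in \cite{Nualart}. Let $X\in\DD^{1,2}$ be centered, with a density. If $m$ is continuous and piecewise $C^1$ with bounded derivative, then \cite{NP,Viens}
\begin{equation}\label{ibp}
\E[Xm(X)]=\E[m'(X)G].
\end{equation}
Taking $m'$ to be the indicator of an interval shows that $A=g\rho$ a.e. Hence Lemma \ref{lem:K} applies to every $X\in\mathcal C_p$. When $G\geq1$, the existence of a density is automatic \cite[Theorem 3.1]{NV}.

Our examples have the form $X=T(N)$, where $N=W(e)$ with $\|e\|=1$, and $T$ is continuous and piecewise $C^1$ with $T'>0$. If $X$ is centered and $T(N),T'(N)\in L^p$, then $X\in\DD^{1,p}$ and
\begin{equation}\label{mono}
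\|DX\|=T'(N),\qquad G=A(X)/\rho(X)\quad\text{a.s.}
\end{equation}
Indeed, $L^{-1}X$ is a series of Hermite polynomials in $N$. Thus $G$ is a function of $N$, hence of $X$, and so $G=g(X)$.

Let $\phi$ be the standard normal density. The Gaussian isoperimetric function is defined by $I(\bar\Phi(t))=\phi(t)$ and $I(0)=I(1)=0$. It is concave, so $J(s):=I(s)/s$ is nonincreasing. Also $J(s)\sim\sqrt{2\ln(1/s)}$ as $s\to0$. Bobkov's inequality \cite{Bobkov,CHL} states that every $Y\in\DD^{1,2}$ with values in $[0,1]$ satisfies
\[
I(\E Y)\leq\E\sqrt{I(Y)^2+\|DY\|^2}.
\]
We need the following standard consequence; compare \cite{Ledoux}.

\begin{lemma}\label{lem:iso}
Let $X\in\DD^{1,2}$ have a density, and let $0<s<1$. If $S(y)\leq s$, then
\[
J(s)U(y)\leq\E[\|DX\|\one_{X>y}].
\]
\end{lemma}

\begin{proof}
Bobkov's inequality for $Y=\min(1,(X-x)_+/\varepsilon)$ gives
\[
I(\E Y)\leq\E\bigl[(1+\varepsilon^{-1}\|DX\|)\one_{x<X<x+\varepsilon}\bigr].
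\]
Letting $\varepsilon\to0$, we get $I(S(x))\leq\rho(x)\E[\|DX\|\,|\,X=x]$ for a.e.\ $x$. For $x>y$ the left side is at least $J(s)S(x)$. Integrate over $(y,\infty)$.
\end{proof}

\subsection{General tail results}

\begin{theorem}\label{thm:main}
Under Assumption P, let $X\in\mathcal C_p$.
\begin{enumerate}
\item $\PP[X>z]/\Psi(z)\to\infty$ as $z\to\infty$.
\item Either $\mathcal E$ is bounded, or there is an increasing sequence $(z_n)$ with $z_{n+1}/z_n\to\infty$ such that
\[
\mathcal E\cap[z_1,\infty)\subset\bigcup_n[z_n,w(z_n)],\qquad\#\{n:z_n\leq R\}\leq\nu(R)+O(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Psi=o(\Phi_*)$, we may assume that $\mathcal E$ is unbounded. Then $K\to\infty$ by Lemma \ref{lem:K}. Consider the closed unbounded set $\mathcal F=\{z\geq1:S(z)\leq\Phi_*(z)\}$. For large $z\in\mathcal F$, put $y=y(z)=zK(z)/2>z$. Point 3 of Lemma \ref{lem:K} gives
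\begin{equation}\label{far}
A(y)\geq U(y)\geq\tfrac12K(z)A_*(z)\geq A_*(z).
\end{equation}
Also $S(y)\leq S(z)\leq A_*(z)$. Apply Lemma \ref{lem:iso} with $s=A_*(z)$, and then H\"older's inequality:
\[
c\sqrt{\Lambda(z)}\,A_*(z)\leq\E[\|DX\|^p\one_{X>z}]^{1/p}\,S(y)^{1/q}.
\]
The expectation tends to $0$. Therefore
\begin{equation}\label{depth}
S(y(z))/\Psi(z)\to\infty\qquad\text{as }z\to\infty\text{ in }\mathcal F.
\end{equation}
Since $S(z)\geq S(y(z))$ on $\mathcal F$, and $S(z)>\Phi_*(z)$ at all other large $z$, Point 1 follows.

Choose a large $z_1\in\mathcal F$, and define successively
\[
K_n=K(z_n),\qquad y_n=y(z_n),\qquad z_{n+1}=\min\bigl(\mathcal F\cap[y_n,\infty)\bigr).
\]
Then $z_{n+1}/z_n\geq K_n/2\to\infty$. If $x\in\mathcal E\cap[z_n,z_{n+1})$, then $x<y_n$, and \eqref{depth} gives
\[
\Phi_*(x)>S(x)\geq S(y_n)\geq\Psi(z_n).
\]
Thus $x<w(z_n)$, which proves the inclusion.

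It remains to count the $z_n$. We have $z_{n+1}\geq K_n$, and by \eqref{far},
\begin{equation}\label{rec}
K_{n+1}\geq K(y_n)\geq\frac{K_n}2\cdot\frac{A_*(z_n)}{A_*(z_nK_n/2)}.
\end{equation}
If $\alpha=0$, then $\Lambda'(x)=x/g_*(x)\geq c$ for $x\geq1$. As $z_1$ is large, \eqref{rec} gives
\[
K_{n+1}\geq\exp\bigl(cz_n(K_n/2-1)\bigr)\geq e^{K_n}.
\]
Hence $\log^*z_{n+1}\geq\log^*K_n\geq n$.

If $\alpha>0$, then \eqref{rec} and Lemma \ref{lem:pearson} give $K_{n+1}\geq c_1K_n^{1+1/\alpha}$ for some $c_1\in(0,1)$. The numbers $L_n=\ln(c_1^\alpha K_n)$ satisfy $L_{n+1}\geq(1+1/\alpha)L_n$, and $L_1\geq1$ as $z_1$ is large. Hence $\ln z_{n+1}\geq(1+1/\alpha)^{n-1}$. In both cases the count follows.
\end{proof}

We next give conditions that exclude large exceptional levels. The first relaxes the hypothesis of \eqref{EVbound}. The other two need no pointwise upper bound on $g$.

\begin{theorem}\label{thm:restore}
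Under Assumption P, let $X\in\mathcal C_2$. Suppose that, for some constant $b>0$, one of the following holds for all large $z$:
\begin{enumerate}
\item[(a)] $g(z)\leq bz^2$;
\item[(b)] $\PP[G>bz^2]\leq\Phi_*(z)$;
\item[(c)] $\PP[\|DX\|>bz\sqrt{\Lambda(z)}]\leq\Phi_*(z)$.
\end{enumerate}
Then $\PP[X>z]\geq\Phi_*(z)$ for all large $z$.
\end{theorem}

\begin{proof}
Here $C$ may depend on $b$. We show that $U(z)\leq CA_*(z)$ for large $z\in\mathcal E$. Point 3 of Lemma \ref{lem:K} then gives $K(z)\leq C+1$ at these levels, so $\mathcal E$ is bounded by Point 2.

Fix a large $z\in\mathcal E$, so that $S(z)\leq A_*(z)/z$. Under (a), formula \eqref{U} and $A=g\rho$ give $U(z)\leq bzS(z)\leq bA_*(z)$.

Under (b), let $Y=G_+$ and $v(x)=bx^2$. Under (c), let $Y=\|DX\|$ and $v(x)=bx\sqrt{\Lambda(x)}$. By Lemma \ref{lem:pearson},
\[
v(2^jz)\leq C4^jv(z),\qquad\Phi_*(2^jz)\leq C2^{-j(1+\kappa)}A_*(z)/z.
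\]
Since $\kappa>1$, it follows that
\[
\E[Y\one_{X>z}]\leq v(z)S(z)+\sum_{j\geq0}v(2^{j+1}z)\Phi_*(2^jz)\leq Cv(z)A_*(z)/z.
\]
In case (c), conclude by Lemma \ref{lem:iso} with $s=A_*(z)$. In case (b), the Cauchy--Schwarz inequality and \eqref{ibp} give
\[
U(z)^2\leq S(z)\E[X(X-z)_+]=S(z)\E[G\one_{X>z}]\leq CA_*(z)^2.
\]
\end{proof}

\begin{remark}
Both proofs use only the conditional hypothesis $g\geq g_*$. The examples below satisfy the stronger almost-sure hypothesis of \cite{EV}, and have the same support as $Z$.
\end{remark}

\section{Optimality for Pearson distributions}

\subsection{General counterexamples}

We add widely separated bumps to $g_*$. A bump starting at a level $z_n$ replaces the mass above $z_n$ by a smaller mass at distance of order $M_n$.

Fix $z_0\geq\max(2,2A_*(0))$ such that $g_*$ is nondecreasing on $[z_0,\infty)$. Call a sequence of pairs $(z_n,M_n)_{n\geq1}$ \emph{admissible} if $z_1\geq z_0$, $M_n\geq2z_n$ and $z_{n+1}>2M_n$. Fix a smooth nondecreasing function $\eta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $x>a$, set
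\begin{align*}
g(x)&=g_*(x)+\sum_nM_n^2\,\eta\bigl(M_n(x-z_n)\bigr)\,\eta(2-x/M_n),\\
\psi(x)&=A_*(0)\exp\Bigl(-\int_0^x\frac{y\,dy}{g(y)}\Bigr),
\end{align*}
and let
\[
k_n=\psi(z_n)/A_*(z_n),\qquad s_n=k_nA_*(z_n)/M_n\leq1/4.
\]
The ratio $\psi/A_*$ is nondecreasing, equals $1$ on $(a,z_1]$, and is constant on each $[2M_n,z_{n+1}]$. Thus $k_1=1$, and \emph{$k_{n+1}$ depends only on the first $n$ pairs}. Since $\psi$ decreases on $[0,\infty)$,
\begin{equation}\label{krec}
k_n\leq k_{n+1}\leq\frac{k_nA_*(z_n)}{A_*(2M_n)}\leq\frac{A_*(0)}{A_*(2M_n)}.
\end{equation}

\begin{lemma}\label{lem:build}
For every admissible sequence there is $c_0\in[1,2]$ such that $\rho=c_0\psi/g$ is a centered probability density on $(a,\infty)$ with $A=c_0\psi$. Let $T$ be the smooth increasing map for which $X=T(N)$ has density $\rho$, and put
\[
V=1+|X|+\sum_nM_n\one_{z_n\leq X\leq M_n}.
\]
Then, with constants independent of the sequence,
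\begin{gather}
S(z_n)\leq Cs_n,\qquad S(z_n)/\Phi_*(z_n)\leq Ck_nz_n/M_n,\label{b1}\\
S(x)\leq\frac{2k_nA_*(z_n)A_*(x)}{xA_*(2M_n)}\qquad(2M_n\leq x\leq z_{n+1}),\label{b2}\\
\PP[X<-x]\leq CA_*(x)/x\qquad(x\geq1),\label{b3}\\
g(X)\leq CV^2,\qquad T'(N)\leq C(1+|N|)V.\label{b4}
\end{gather}
\end{lemma}

\begin{proof}
Outside the intervals $[z_n,M_n]$ we have $g(x)\leq C(1+x^2)$, and on $[z_n,M_n]$ we have $g\leq CM_n^2$. This gives the first part of \eqref{b4}. It also gives $\int_{M_n}^{2M_n}y\,dy/g(y)\geq c$, so $\psi$ tends to $0$ at $+\infty$, as it does at $a$.

Now $x\psi/g=-\psi'$, and $\psi/g=\rho_*$ on $(a,z_1]$. Hence $\psi/g$ is integrable, and its normalization $\rho=c_0\psi/g$ is centered with $A=c_0\psi$. Lemma \ref{lem:K} gives $c_0=K(0)\geq1$. Also $c_0\leq1/\PP[Z\leq z_1]\leq2$ by \eqref{markov}.

On $[z_n,M_n]$ we have $g\geq g_*(z_0)$, and $g\geq M_n^2$ except on an interval of length $1/M_n$. Therefore
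\[
S(z_n)\leq A(z_n)\int_{z_n}^{M_n}\frac{dx}{g(x)}+\frac{A(M_n)}{M_n}\leq\frac{CA(z_n)}{M_n}.
\]
With Lemma \ref{lem:pearson}, this proves \eqref{b1}. Inequality \eqref{b2} follows from \eqref{markov}, because $A/A_*$ is constant on $[2M_n,z_{n+1}]$ and $A(2M_n)\leq A(z_n)$. Inequality \eqref{b3} follows from \eqref{markov} and Point 2 of Lemma \ref{lem:pearson}.

Finally, the Mills ratio bound $\phi(t)\leq(1+|t|)\bar\Phi(|t|)$ gives
\[
T'(N)=\frac{\phi(N)}{\rho(X)}\leq(1+|N|)\,r(X),\qquad r:=\frac{\min(S,1-S)}{\rho}.
\]
Put $x_0=\min(1,|a|/2)$. For $|x|\leq x_0$ we have $r(x)\leq1/\rho_*(x)\leq C$. For $|x|\geq x_0$, \eqref{markov} gives $r(x)\leq g(x)/|x|$, which is at most $C(1+|x|)$ outside the intervals $[z_n,M_n]$. On $[z_n,M_n]$ the function $g$ is nondecreasing, so $\rho$ is decreasing. There,
\[
S(x)\leq M_n\rho(x)+\frac{g(M_n)\rho(M_n)}{M_n}\leq CM_n\rho(x).
\]
Thus $r(X)\leq CV$.
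\end{proof}

The next lemma, proved in the Appendix, gives the regularity of $X$.

\begin{lemma}\label{lem:reg}
If
\begin{equation}\label{series}
\sum_nM_n^p\,s_n\ln^{p/2}(1/s_n)<\infty,
\end{equation}
then $X\in\mathcal C_p$ and $G=g(X)$ a.s. If $\alpha=0$, $M_n\leq z_n^2$ and $k_n\leq z_n$ for all $n$, then \eqref{series} holds and $X\in\DD^\infty$.
\end{lemma}

\begin{theorem}\label{thm:sharp}
Under Assumption P, let $\omega$ be any positive function with $\omega(z)\to\infty$ as $z\to\infty$.
\begin{enumerate}
\item There are $X\in\mathcal C_p$ and $z_n\to\infty$ such that $\PP[X>z_n]\leq\omega(z_n)\Psi(z_n)$. In particular, $\mathcal E$ contains every $x\geq z_n$ with $\Phi_*(x)>\omega(z_n)\Phi_*(w(z_n))$.
\item There are $X\in\mathcal C_p$ and $z_n\to\infty$ with $z_{n+1}>z_n^2$ such that
\[
\frac{\PP[X>z_n]}{\Phi_*(z_n)}\to0,\qquad\#\{n:z_n\leq R\}\geq\nu(R)-O(1).
\]
If $\alpha=0$, one can take $X\in\DD^\infty$.
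\item There is $X\in\mathcal C_p$ with $\liminf_{z\to\infty}\PP[X>z]/\Phi_*(z)=0$ which satisfies all three conditions of Theorem \ref{thm:restore} with $\omega(z)$ in place of $b$.
\end{enumerate}
\end{theorem}

Since $w(z)<z^2$ for large $z$, an interval $[z,w(z)]$ contains at most one of the levels in Point 2. The count in Theorem \ref{thm:main} is therefore optimal up to an additive constant.\medskip

\begin{proof}
\emph{Point 1.} Suppose that the first $n-1$ pairs are chosen, so that $k_n$ is known. For a candidate $z_n$, put
\[
M_n=\bigl(2^nk_nA_*(z_n)\Lambda(z_n)^{p/2}\bigr)^{-1/(p-1)}.
\]
Then $s_n=k_n(2^nk_n)^{q-1}\Psi(z_n)$. Since $\kappa>p-1$, we have $M_n/z_n\to\infty$ as $z_n\to\infty$. For large $z_n$ we also have $\ln(1/s_n)\leq2\Lambda(z_n)$, so the $n$th term of \eqref{series} is at most $2^{p/2-n}$. Take $z_n$ large enough for this, for admissibility, and for $\omega(z_n)\geq Ck_n(2^nk_n)^{q-1}$, with $C$ as in \eqref{b1}. Lemma \ref{lem:reg} and \eqref{b1} give the claim.

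\emph{Point 2, $\alpha=0$.} Take $z_1$ large, $M_n=z_n^2$ and $z_{n+1}=\exp(z_n^5)$. By \eqref{krec}, $k_{n+1}\leq\exp(Cz_n^4)\leq\sqrt{z_{n+1}}$. Lemma \ref{lem:reg} gives $X\in\mathcal C_p\cap\DD^\infty$, and \eqref{b1} gives $S(z_n)/\Phi_*(z_n)\leq Cz_n^{-1/2}$. The numbers $u_n=10z_n^5$ satisfy $u_{n+1}\leq e^{u_n}$. So $\log^*z_n\leq n+O(1)$, which gives the count.

\emph{Point 2, $\alpha>0$.} Let $\theta=1+1/\alpha>p$, and fix $\varepsilon>0$ with $p(1+\varepsilon)<\theta$. Take $z_1$ large, $M_n=z_n^{1+\varepsilon}$ and $z_{n+1}=Bz_n^\theta$, where $B\geq1$. Since $A_*(x)\asymp x^{-1/\alpha}$, \eqref{krec} gives $k_{n+1}\leq Ck_nz_n^{\varepsilon/\alpha}$. Equivalently,
\[
k_{n+1}z_{n+1}^{-\varepsilon}\leq CB^{-\varepsilon}k_nz_n^{-\varepsilon}.
\]
Choose $B$ with $CB^{-\varepsilon}\leq1/2$. Then $k_nz_n/M_n\leq2^{1-n}$, and $S(z_n)/\Phi_*(z_n)\to0$ by \eqref{b1}. Moreover $cz_n^{-\theta-\varepsilon}\leq s_n\leq Cz_n^{-\theta}$. The terms of \eqref{series} are therefore at most $Cz_n^{p(1+\varepsilon)-\theta}\ln^{p/2}z_n$, which is summable. Finally $\ln z_n=O(\theta^n)$, which gives the count.

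\emph{Point 3.} Put $\ell_n=2nk_n$ and $M_n=\ell_nz_n$, so that $s_n=A_*(z_n)/(2nz_n)$. Given the earlier pairs, the $n$th term of \eqref{series} tends to $0$ as $z_n\to\infty$, because $\kappa>p-1$. Choose an admissible $z_n$ such that this term is at most $2^{-n}$ and $\omega\geq n\ell_n^2$ on $[z_n,\infty)$. Then $X\in\mathcal C_p$ and $S(z_n)/\Phi_*(z_n)\leq C/n$.

Let $z\in[z_n,z_{n+1})$ with $n$ large. By definition, $g(z)\leq C\ell_n^2z^2$. If $|X|\leq2\ell_nz$ and $X<z_{n+1}$, then $V\leq4\ell_nz$. Hence
\begin{align*}
\PP[V>4\ell_nz]&\leq S(z_{n+1})+\PP[2\ell_nz<X<z_{n+1}]+\PP[X<-2\ell_nz]\\
&\leq\frac{CA_*(z)}{nz}\leq\frac12\Phi_*(z).
\end{align*}
We bounded the three terms by \eqref{b1}, \eqref{b2} and \eqref{b3} respectively. For the second we also used Point 3 of Lemma \ref{lem:pearson} with $\lambda=2\ell_n$. In addition,
\[
\PP[1+|N|>3\sqrt{\Lambda(z)}]\leq A_*(z)^2\leq\tfrac12\Phi_*(z).
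\]
By \eqref{b4}, outside an event of probability at most $\Phi_*(z)$ we have $G\leq C\ell_n^2z^2$ and $\|DX\|\leq C\ell_nz\sqrt{\Lambda(z)}$. Since $C\ell_n^2\leq\omega(z)$ for large $n$, all three conditions hold.
\end{proof}

\subsection{Comparisons in specific scales}

In the power scale, Point 1 of Theorems \ref{thm:main} and \ref{thm:sharp} shows that
\[
\min_{X\in\mathcal C_p}\ \liminf_{z\to\infty}\frac{\ln\PP[X>z]}{\ln z}=-\frac q\alpha.
\]
Thus on $\DD^{1,2}$, dropping the upper bound on $g$ changes the exponent $1+1/\alpha$ of \cite[Section 4.2]{EV} into $2/\alpha$. In the other two scales we obtain the following.

\begin{corollary}\label{cor:scales}
Let $(\mu,\tau)=(\sqrt q,1)$ in the normal scale, and $(\mu,\tau)=(q,2/3)$ in the Gamma scale.
\begin{enumerate}
\item Every $X\in\mathcal C_p$ satisfies $\limsup_{R\to\infty}|\mathcal E\cap[0,R]|/R\leq1-1/\mu$, where $|\cdot|$ is Lebesgue measure. Equality holds for some $X\in\mathcal C_p$.
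\item If $X\in\mathcal C_2$ and $\E\exp(\lambda\|DX\|^\tau)<\infty$ for some $\lambda>0$, then $\mathcal E$ is bounded.
\item If $h\geq0$ is nondecreasing and $h(u)=o(u^\tau)$ as $u\to\infty$, there is $X\in\mathcal C_p$ with $\E\exp h(\|DX\|)<\infty$ and $\liminf_{z\to\infty}\PP[X>z]/\Phi_*(z)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The bound in Point 1 follows from Theorem \ref{thm:main}, since $w(z_n)\sim\mu z_n$ and $z_{n+1}/z_n\to\infty$. For equality, take $\omega(z)=z$ in Point 1 of Theorem \ref{thm:sharp}. Then $\mathcal E$ contains intervals $[z_n,(\mu-o(1))z_n]$.

In both scales $(z\sqrt{\Lambda(z)})^\tau\asymp\Lambda(z)$. Under the hypothesis of Point 2, Markov's inequality bounds the probability in condition (c) of Theorem \ref{thm:restore} by $A_*(z)^2\leq\Phi_*(z)$, once $b$ and $z$ are large.

For Point 3, let $\omega\to\infty$ so slowly that $h(\omega(z)z\sqrt{\Lambda(z)})\leq\Lambda(z)/2$ for large $z$. The example in Point 3 of Theorem \ref{thm:sharp} then satisfies $\PP[h(\|DX\|)>\Lambda(z)/2]\leq e^{-\Lambda(z)}$ for large $z$. This gives the required moment.
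\end{proof}

By hypercontractivity, the moment condition in Point 2 holds on the sum of the first three Wiener chaoses in the normal scale, and of the first four in the Gamma scale.

\subsection{Asymptotic results}

For a normal reference, a bound on the Sobolev norm makes Point 1 of Theorem \ref{thm:main} a uniform estimate, whose exact constant can be found.

\begin{theorem}\label{thm:exact}
Let $Z$ be standard normal, $p\geq2$ and $\delta>0$. As $z\to\infty$,
\[
\inf\bigl\{\PP[X>z]:X\in\mathcal C_p,\ \E\|DX\|^p\leq1+\delta\bigr\}\sim\sigma(z):=\delta^{1-q}\bigl(\sqrt q\,z\phi(z)\bigr)^q.
\]
For $p=2$, $\sigma(z)=z^2e^{-z^2}/(\pi\delta)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} It suffices to consider $X$ with $S(z)\leq\sigma(z)$. All error terms below are uniform in such $X$. Note that $A_*=\phi$ and $J(\sigma(z))\sim\sqrt q\,z$. Since $K(z)\geq1$,
\[
U(z)\geq\phi(z)-z\sigma(z)=(1-o(1))\phi(z).
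\]
Lemma \ref{lem:iso} and H\"older's inequality give
\begin{equation}\label{holder}
J(\sigma(z))U(z)\leq\E[\|DX\|^p\one_{X>z}]^{1/p}S(z)^{1/q}.
\end{equation}
In particular $U(z)=O(\phi(z))$. Let $Y=\min(X,z)$. Then $\E Y=-U(z)$, and by \eqref{ibp},
\[
\E Y^2+zU(z)=\E[XY]=\E[G\one_{X\leq z}]\geq1-S(z).
\]
Thus $\operatorname{Var}Y\geq1-o(1)$. By Jensen's inequality and the Gaussian Poincar\'e inequality,
\[
\E[\|DX\|^p\one_{X\leq z}]\geq(\E\|DY\|^2)^{p/2}\geq1-o(1).
\]
The expectation in \eqref{holder} is therefore at most $\delta+o(1)$. It follows that $S(z)\geq(1-o(1))\sigma(z)$.

\emph{Upper bound.} Fix $\varepsilon>0$, and define $s$ and $t$ by $s=(1+\varepsilon)\sigma(z)=\bar\Phi(t)$. Write $F=1-\bar\Phi$ and $d=(1-s)/F(z)$. Then $d\geq1$ for large $z$, and $d\to1$. Let $X=T(N)$, where
\[
T(u)=\begin{cases}F^{-1}(F(u)/d),&u\leq t,\\ z+\lambda(u-t),&u>t,\end{cases}
\qquad\lambda=\frac{d\phi(z)-zs}{\E(N-t)_+}.
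\]
The density of $X$ is $d\phi$ on $(-\infty,z)$, we have $S(z)=s$, and the choice of $\lambda$ makes $X$ centered. Since $\E(N-t)_+\sim s/t$ and $t\sim\sqrt q\,z$, we get $\lambda\sim\sqrt q\,z\phi(z)/s\to\infty$.

For $u<t$, we have $T'(u)=J(F(u))/J(F(u)/d)\leq1$. So $T$ is Lipschitz, and for large $z$,
\[
\E\|DX\|^p\leq1+\lambda^ps=1+\delta(1+\varepsilon)^{1-p}+o(1)\leq1+\delta.
\]
It remains to check that $G\geq1$, using \eqref{mono}. On $(-\infty,z)$ we have $A=d\phi=\rho$. For $u>t$ and large $z$,
\[
\frac{A(T(u))}{\rho(T(u))}\geq\frac{\lambda T(u)\bar\Phi(u)}{\phi(u)}\geq\frac{\lambda z+\lambda^2(u-t)}{1+u}\geq1.
\]
Thus $X\in\mathcal C_p$. Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

\section{Appendix}

\subsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma \ref{lem:pearson}]
Since $A_*'=-xA_*/g_*$, we have
\[
A_*(x)=A_*(0)\exp\Bigl(-\int_0^x\frac{y\,dy}{g_*(y)}\Bigr),\qquad x>a.
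\]
As $x\to\infty$, this is asymptotic to a positive multiple of $e^{-x^2/(2\gamma)}$, $x^{\gamma/\beta^2}e^{-x/\beta}$ or $x^{-1/\alpha}$, according to the scale. Point 1 follows from l'H\^opital's rule and $(A_*/x)'=-(1+g_*/x^2)\rho_*$. Point 4 follows from these asymptotics and the inequalities $1+\alpha<q\leq2$.

If $\alpha>0$, then $A_*\asymp x^{-1/\alpha}$ on $[1,\infty)$. This gives Point 3 and the first part of Point 2. If $\alpha=0$, then $x\Lambda'(x)=x^2/(\beta x+\gamma)$ increases to infinity on $(0,\infty)$. Hence $A_*(\lambda x)/A_*(x)$ is nonincreasing in $x$, and $x^\kappa A_*(x)$ is eventually decreasing. This gives the same two statements.

Finally, if $a>-\infty$, then $A_*(-x)=0$ for large $x$. If $a=-\infty$, the scale is normal or power, and the formula above gives $A_*(-x)\asymp A_*(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
By \eqref{mono} and \eqref{b4}, the first statement follows if $Y=(1+|N|)V$ is in $L^p$. On $\{X<z_1\}$ we have $V=1+|X|$, and $\PP[X<-x]\leq Cx^{-1-\kappa}$ by \eqref{b3}. Since $1+\kappa>p$, H\"older's inequality gives $\E[Y^p\one_{X<z_1}]<\infty$.

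Suppose that an event $B$ has probability at most $Cs$, where $s\leq1/4$. Splitting according to whether $|N|\leq2\sqrt{\ln(1/s)}$ gives
\[
\E[(1+|N|)^p\one_B]\leq Cs\ln^{p/2}(1/s).
\]
Partition $\{z_n\leq X<z_{n+1}\}$ into the event $B_0$ where $X<2M_n$ and the events $B_j$, $j\geq1$, where $2^jM_n\leq X<2^{j+1}M_n$. On $B_j$ we have $V\leq C2^jM_n$. By \eqref{b1}, \eqref{b2} and Lemma \ref{lem:pearson}, $\PP[B_j]\leq C2^{-j(1+\kappa)}s_n$. Consequently
\begin{align*}
\E[Y^p\one_{z_n\leq X<z_{n+1}}]&\leq CM_n^ps_n\sum_{j\geq0}2^{j(p-1-\kappa)}\bigl(j+\ln(1/s_n)\bigr)^{p/2}\\
&\leq CM_n^ps_n\ln^{p/2}(1/s_n).
\end{align*}
Summing over $n$ proves the first statement.

Now assume $\alpha=0$, $M_n\leq z_n^2$ and $k_n\leq z_n$. Then $s_n\leq A_*(z_n)$, so the terms of \eqref{series} are at most $Cz_n^{2p}A_*(z_n)^{1/2}$. The series converges for every $p$, and $X$ has all moments.

Put $f(t)=\phi(t)/A(T(t))$. From $\rho(T)T'=\phi$ and $A=g\rho$ we get
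\[
T'=g(T)f,\qquad f'=-tf+Tf^2.
\]
By induction, each derivative of $T$ is a polynomial in $t$, $T$, $f$ and finitely many $g^{(i)}(T)$. Since $M_n\leq z_n^2$, we have $|g^{(i)}(x)|\leq C_i(1+|x|)^{2i+4}$ on $(a,\infty)$. By \eqref{markov} and the positivity of $A$ near $0$, $\min(S,1-S)\leq CA$. The Mills ratio bound then gives $0<f(t)\leq C(1+|t|)$. Thus every $T^{(i)}(N)$ has all moments, and $X\in\DD^\infty$.
\end{proof}

\end{document}
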